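# A Direct Convergence Proof for Mann-Type Algorithms for a System of Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the strong convergence of the implicit and explicit Mann-type algorithms of [1, 2] for a solvable system of nonlinear variational inequalities with inverse-strongly accretive mappings. The setting is a uniformly convex and 2-uniformly smooth Banach space. Both theorems follow from one convergence criterion, proved with the parallelogram inequality and the Browder–Göhde–Kirk fixed point theorem. The explicit algorithm is treated without any implicit path, and one of the original conditions on its parameters is not needed.

## 1 Introduction and Formulation

Let $X$ be a real uniformly convex and 2-uniformly smooth Banach space with normalized duality mapping $j$. Let $C\subseteq X$ be nonempty, closed and convex, and let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto $C$. Given $B_1,B_2:C\to X$ and $\lambda,\mu>0$, Yao et al. [3] studied the problem of finding $(x^*,y^*)\in C\times C$ with

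$$
\begin{cases}
\langle \lambda B_1y^*+x^*-y^*,\,j(x-x^*)\rangle\ge 0, & \forall x\in C,\\
\langle \mu B_2x^*+y^*-x^*,\,j(x-y^*)\rangle\ge 0, & \forall x\in C.
\end{cases}
\tag{1.1}
$$

Taking $B_1=B_2$ and $x^*=y^*$ gives the problem of Aoyama, Iiduka and Takahashi [4]:

$$
x^*\in C,\qquad \langle B_1x^*,j(x-x^*)\rangle\ge0,\quad\forall x\in C. \tag{1.2}
$$

A point $w\in C$ equals $\Pi_Cu$ exactly when $\langle w-u,j(x-w)\rangle\ge0$ for all $x\in C$ (see [5]). Hence $(x^*,y^*)$ solves (1.1) exactly when $y^*=\Pi_C(I-\mu B_2)x^*$ and $x^*$ lies in the fixed point set $\Omega$ of

$$G=\Pi_C(I-\lambda B_1)\Pi_C(I-\mu B_2).$$

The algorithms use a strongly accretive, strictly pseudo-contractive mapping $A$ to select the point

$$
\bar x\in\Omega,\qquad \langle A\bar x,j(\bar x-z)\rangle\le0,\quad\forall z\in\Omega. \tag{1.3}
$$

Their convergence is asserted in Theorems 4.3.1 and 4.3.2 of the chapter [1]; see also Ceng, Gupta and Ansari [2]. The proofs in [1] pass to the limit inside $j$ along weakly convergent subsequences. That step calls for weak sequential continuity of $j$, which is not a stated hypothesis and fails in $L^p[0,1]$ for $2<p<\infty$.

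The simplest earlier route known to us that avoids this assumption has three stages.

1. One proves Reich's theorem [6] on the convergence of an implicit path. Morales's proof [7] is presented in [8, Section 3].
2. One compares this path with approximate fixed point sequences to obtain an asymptotic form of (1.3); see [9] and [10, Lemma 2.2].
3. One proves asymptotic regularity of the explicit iterates, using Suzuki's lemma as in [11] or Maingé's lemma [12] as in [10], and finishes with a lemma on recursive inequalities.

We replace these stages by one criterion, Proposition 2.2, which applies directly to the iterates of either algorithm. It also yields the existence of $\bar x$, and it needs asymptotic regularity only along subsequences. None of the results in the three stages is used, nor are Banach limits or the demiclosedness principle.

Several ideas are borrowed. Minimizing an asymptotic radius goes back to Edelstein [13] and was used for implicit paths by Morales [7]. Lemma 2.2 adapts Bruck's construction of nonexpansive retractions [14]. Looking at the indices where a distance fails to decrease is in the spirit of Maingé [12]. For Halpern iterations, Saejung [15] and Aoyama and Toyoda [10] already showed that uniform convexity can replace conditions on consecutive parameters. Those works allow more general spaces than the ones considered here.

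## 2 Some Basic Results

We use two classical facts. First, $j$ is single-valued, odd and norm-to-norm continuous, and

$$
\|u\|^2+2\langle v,j(u)\rangle\le\|u+v\|^2\le\|u\|^2+2\langle v,j(u)\rangle+K\|v\|^2,\quad\forall u,v\in X. \tag{2.1}
$$

Here $K=2\kappa^2$, where $\kappa$ is the 2-uniform smoothness constant of $X$ (see [16]). Adding the upper estimates for the pairs $(u+v,\pm(u-v))$ gives the parallelogram inequality

$$
2\|u\|^2+2\|v\|^2\le\|u+v\|^2+K\|u-v\|^2. \tag{2.2}
$$

Second, every nonexpansive self-mapping of a nonempty bounded closed convex subset of a uniformly convex Banach space has a fixed point. This is the Browder–Göhde–Kirk theorem (see [5, 17]).

The following assumptions hold from now on, with the inequalities required for all $x,y\in C$.

**(H1)** There are $\alpha,\beta>0$ with $0<\lambda\le\alpha/\kappa^2$, $0<\mu\le\beta/\kappa^2$ and
$$
\langle B_1x-B_1y,j(x-y)\rangle\ge\alpha\|B_1x-B_1y\|^2,\qquad
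\langle B_2x-B_2y,j(x-y)\rangle\ge\beta\|B_2x-B_2y\|^2.
$$

**(H2)** The mapping $A:C\to X$ is $\delta$-strongly accretive and $\zeta$-strictly pseudo-contractive, where $\delta,\zeta\in(0,1)$ and $\delta+\zeta>1$. That is,
$$
\delta\|x-y\|^2\le\langle Ax-Ay,j(x-y)\rangle\le\|x-y\|^2-\zeta\|(I-A)x-(I-A)y\|^2 .
$$

**(H3)** $\Omega\neq\emptyset$.

**Remark 2.1.** Assumption (H3) is necessary for (1.3) and is used tacitly in [1]. The bounds on $\lambda,\mu$ appear there as $\alpha/\delta$ and $\beta/\delta$, in the sentence introducing $\kappa$. We read $\delta$ as a misprint for $\kappa^2$, since [1] deduces from these bounds that $G$ is nonexpansive. The printed bounds would allow $X=C=\mathbb R$, $A=B_1=B_2=I$, $\delta=1/4$ and $\lambda=\mu=3$. In that case $G=4I$ and the explicit iteration can diverge.

Put $\tau=1-\sqrt{(1-\delta)/\zeta}\in(0,1)$. We begin with two standard estimates, which also occur in [1].

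**Proposition 2.1.** *The mapping $G$ is nonexpansive. For $a\in[0,1]$, the mapping $I-aA$ is $(1-a\tau)$-Lipschitz. In particular, $A$ is Lipschitz.*

*Proof.* By (2.1) and (H1),
$$
\|(I-\lambda B_1)x-(I-\lambda B_1)y\|^2\le\|x-y\|^2-2\lambda(\alpha-\kappa^2\lambda)\|B_1x-B_1y\|^2, \tag{2.3}
$$
and likewise for $I-\mu B_2$. So $G$ is a composition of nonexpansive mappings.

By (H2), $\zeta\|(I-A)x-(I-A)y\|^2\le(1-\delta)\|x-y\|^2$, so $I-A$ is $(1-\tau)$-Lipschitz. Now write $I-aA=(1-a)I+a(I-A)$. $\square$

The next lemma describes one step of either algorithm.

**Lemma 2.1.** *Let $x\in C$, $y=Gx$, $z\in\Omega$ and $a\in[0,1]$. For $b,c,\sigma\ge0$ with $b+c+\sigma=1$, put $x^+=bx+cy+\sigma\Pi_C(y-aAy)$. Then*
$$
\|x^+-z\|\le(1-\sigma a\tau)\|x-z\|+\sigma a\|Az\|, \tag{2.4}
$$
$$
\|x^+-z\|^2\le\|x-z\|^2-\sigma a\big(2\langle Ay,j(y-z)\rangle-Ka\|Ay\|^2\big). \tag{2.5}
$$

*Proof.* We have $\|y-z\|\le\|x-z\|$ and $\|\Pi_C(y-aAy)-z\|\le\|y-aAy-z\|$. Proposition 2.1 and (2.1) give, respectively,
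$$
\|y-aAy-z\|\le(1-a\tau)\|y-z\|+a\|Az\|,
$$
$$
\|y-aAy-z\|^2\le\|y-z\|^2-2a\langle Ay,j(y-z)\rangle+Ka^2\|Ay\|^2 .
$$
The claims follow from the convexity of $\|\cdot\|$ and $\|\cdot\|^2$. $\square$

**Lemma 2.2.** *For each $q\in C$ there is $z\in\Omega$ such that*
$$
\limsup_{n\to\infty}\big(\|w_n-z\|-\|w_n-q\|\big)\le0 \tag{2.6}
$$
*for every sequence $\{w_n\}\subseteq C$ with $w_n-Gw_n\to0$.*

*Proof.* Let $D$ be the set of $z\in C$ satisfying (2.6) for all such sequences. It contains $q$. It is closed and convex, because the left side of (2.6) is a convex 1-Lipschitz function of $z$. It is bounded, as a constant sequence in $\Omega$ shows. Finally, $G(D)\subseteq D$, because
$$\|w_n-Gz\|\le\|w_n-Gw_n\|+\|w_n-z\|.$$
By the Browder–Göhde–Kirk theorem, $G$ has a fixed point in $D$. $\square$

We can now prove the criterion.

**Proposition 2.2.** *Let $\{x_n\}\subseteq C$ be bounded, and put $y_n=Gx_n$ and $R(z)=\limsup_{n\to\infty}\|x_n-z\|^2$. Suppose that for each $z\in\Omega$ there is an infinite set $N_z$ of indices along which*

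*(a) $x_n-y_n\to0$;*

*(b) $\|x_n-z\|^2\to R(z)$;*

*(c) $\limsup\,\langle Ay_n,j(y_n-z)\rangle\le0$.*

*Then (1.3) has exactly one solution $\bar x$, and the whole sequence $\{x_n\}$ converges strongly to it.*

*Proof.* We show that $m=\inf_{\Omega}R$ is zero. The set $P=\{p\in\Omega:R(p)\le m+1\}$ and the sequence $\{y_n\}$ are bounded, so we may choose $M$ with $\|Ap\|\le M$ and $\|Ay_n\|\le M$ for all $p\in P$ and all $n$.

Fix $p\in P$ and $a\in(0,1)$. Let $z\in\Omega$ be given by Lemma 2.2 for $q=\Pi_C(p-aAp)$. Taking $w_n\equiv p$ in (2.6) gives $\|p-z\|\le\|p-q\|\le aM$. For $n\in N_z$, put
$$
u_n=y_n-z-aAy_n,\qquad v_n=y_n-p+aAp .
$$

Along $N_z$ we have $\|y_n-z\|^2\to R(z)$, by (a) and (b). The lower estimate in (2.1), together with (c), gives
$$\liminf\|u_n\|^2\ge R(z).$$
Since $\Pi_C$ is nonexpansive and fixes $y_n$, we have $\|v_n\|\ge\|y_n-q\|$. Also $\|y_n-Gy_n\|\le\|x_n-y_n\|\to0$ along $N_z$, so (2.6) gives
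$$\liminf\|v_n\|^2\ge R(z).$$

On the other hand,
$$
u_n+v_n=(y_n-z)+\big[(I-aA)y_n-(I-aA)p\big],\qquad u_n-v_n=(p-z)-a(Ay_n+Ap).
$$
Hence $\|u_n-v_n\|\le3aM$ and, by Proposition 2.1,
$$
\|u_n+v_n\|^2\le2\|x_n-z\|^2+2(1-a\tau)\|x_n-p\|^2 .
$$
Inserting these four estimates in (2.2), we obtain
$$4R(z)\le2R(z)+2(1-a\tau)R(p)+9KM^2a^2,$$
and therefore
$$
m\le R(z)\le(1-a\tau)R(p)+5KM^2a^2 .
$$
Taking the infimum over $p\in P$ gives $\tau m\le5KM^2a$. Letting $a\to0$ gives $m=0$.

Since $\limsup_{k,l\to\infty}\|x_k-x_l\|\le2\sqrt{R(p)}$ for every $p\in\Omega$, the sequence $\{x_n\}$ is Cauchy. Its limit $\bar x$ lies in $\Omega$ by (a). It solves (1.3) by (c) and the continuity of $A$ and $j$. If $x'$ is another solution, adding the two inequalities gives
$$\delta\|\bar x-x'\|^2\le\langle A\bar x-Ax',j(\bar x-x')\rangle\le0,$$
so $x'=\bar x$. $\square$

## 3 Iterative Methods and Convergence Results

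It remains to check (a)–(c) for the two algorithms of [1].

**Algorithm 3.1.** Given $\theta_t\in(0,1)$ for each $t\in(0,1)$, define $x_t\in C$ by
$$
x_t=tGx_t+(1-t)\Pi_C(I-\theta_tA)Gx_t. \tag{3.1}
$$

By Proposition 2.1, the right side defines a contraction of $C$ with constant $1-(1-t)\theta_t\tau$. So $x_t$ exists and is unique.

**Theorem 3.1.** *Assume (H1)–(H3) and $\lim_{t\to0^+}\theta_t=0$. Then $x_t$ converges strongly, as $t\to0^+$, to the unique solution of (1.3).*

*Proof.* Put $y_t=Gx_t$ and let $z\in\Omega$. Apply Lemma 2.1 with $x=x^+=x_t$, $a=\theta_t$ and $(b,c,\sigma)=(0,t,1-t)$. By (2.4), $\|x_t-z\|\le\|Az\|/\tau$, so $L=\sup_t\|Ay_t\|$ is finite. By (3.1) and (2.5),
$$
\|x_t-y_t\|\le L\theta_t,\qquad 2\langle Ay_t,j(y_t-z)\rangle\le KL^2\theta_t .
$$
For any $t_n\to0^+$, the sequence $\{x_{t_n}\}$ thus satisfies (a) and (c). It satisfies (b) along a subsequence, by the definition of the upper limit. By Proposition 2.2, every such sequence converges to the unique solution of (1.3). $\square$

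**Algorithm 3.2.** Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy $\sigma_n:=1-\beta_n-\gamma_n\ge0$. Starting from any $x_0\in C$, put
$$
x_{n+1}=\beta_nx_n+\gamma_nGx_n+\sigma_n\Pi_C(I-\alpha_nA)Gx_n. \tag{3.2}
$$

**Theorem 3.2.** *Assume (H1)–(H3) and*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $0<\liminf_n\beta_n\le\limsup_n(\beta_n+\gamma_n)<1$.*

*Then $\{x_n\}$ converges strongly to the unique solution of (1.3).*

*Proof.* Put $y_n=Gx_n$ and fix $z\in\Omega$. By (2.4) and induction,
$$\|x_n-z\|\le\max\{\|x_0-z\|,\|Az\|/\tau\},$$
so $L=\sup_n\|Ay_n\|$ is finite. Write
$$
d_n=\|x_n-z\|,\qquad r=\limsup_{n\to\infty} d_n,\qquad h_n=\langle Ay_n,j(y_n-z)\rangle .
$$
By (2.5),
$$
d_{n+1}^2\le d_n^2-\sigma_n\alpha_n(2h_n-KL^2\alpha_n). \tag{3.3}
$$

We claim that, for each $\varepsilon>0$, infinitely many $n$ satisfy both $d_{n+1}>r-\varepsilon$ and $h_n<\varepsilon$. Otherwise, by (3.3) and $\alpha_n\to0$, there is $n_0$ such that for all $n\ge n_0$,
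$$
d_{n+1}>r-\varepsilon\quad\Longrightarrow\quad d_{n+1}^2\le d_n^2-\varepsilon\sigma_n\alpha_n .
$$
The premise holds for infinitely many $n$. Whenever it holds at $n>n_0$, it also holds at $n-1$, because then $d_n\ge d_{n+1}$. So it holds for all $n\ge n_0$. Summing gives $\sum_n\sigma_n\alpha_n<\infty$, which contradicts (i) because $\liminf_n\sigma_n>0$. This proves the claim.

Taking $\varepsilon=1,\frac12,\frac13,\dots$, we obtain an infinite set $N_z$ along which $d_{n+1}\to r$ and (c) holds. By (2.4), $d_n\ge d_{n+1}-\alpha_n\|Az\|$. Hence $d_n\to r$ along $N_z$ as well, which is (b).

Condition (a) follows by the usual uniform convexity argument. Choose $\eta>0$ with $\eta\le\beta_n\le1-\eta$ for all large $n$. By (3.2), $x_{n+1}$ lies within $L\alpha_n$ of
$$
\beta_nx_n+(1-\beta_n)y_n=(\beta_n-\eta)x_n+(1-\beta_n-\eta)y_n+\eta(x_n+y_n).
$$
Therefore, for large $n$,
$$
d_{n+1}\le(1-2\eta)d_n+\eta\|(x_n-z)+(y_n-z)\|+L\alpha_n .
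$$
Along $N_z$ we thus have
$$\liminf\|(x_n-z)+(y_n-z)\|\ge2r,\qquad \|y_n-z\|\le\|x_n-z\|\to r.$$
It follows that $x_n-y_n\to0$ along $N_z$. This is immediate if $r=0$, and follows from uniform convexity after dividing by $d_n$ if $r>0$. Proposition 2.2 completes the proof. $\square$

**Remark 3.1.** Theorems 3.1 and 3.2 contain Theorems 4.3.1 and 4.3.2 of [1], read as in Remark 2.1. The additional hypothesis
$$
\frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0
$$
of [1, Theorem 4.3.2] was not used. The proofs apply unchanged to any nonexpansive $G:C\to C$ with a fixed point and any nonexpansive retraction of $X$ onto $C$.

Finally, we recover the two corollaries of [1]. Let $\Phi$ be the solution set of (1.2).

**Corollary 3.1.** *Let $B_1=B_2=B$ be $\alpha$-inverse-strongly accretive, let $0<\lambda,\mu<\alpha/\kappa^2$, and assume (H2) and $\Phi\ne\emptyset$. Under the parameter conditions of Theorems 3.1 and 3.2, respectively, Algorithms 3.1 and 3.2 converge strongly to the unique $\bar x\in\Phi$ such that $\langle A\bar x,j(\bar x-z)\rangle\le0$ for all $z\in\Phi$.*

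*Proof.* It suffices to show that $\Omega=\Phi$. For every $s>0$, the characterization of $\Pi_C$ in Section 1 shows that $\Phi$ is the fixed point set of $\Pi_C(I-sB)$. Hence $\Phi\subseteq\Omega$.

Conversely, let $x\in\Omega$, $y=\Pi_C(x-\mu Bx)$ and $p\in\Phi$. Two applications of (2.3) give
$$
\|x-p\|^2\le\|x-p\|^2-2\mu(\alpha-\kappa^2\mu)\|Bx-Bp\|^2-2\lambda(\alpha-\kappa^2\lambda)\|By-Bp\|^2,
$$
so $Bx=By=Bp$. Put $e=\langle Bp,j(y-x)\rangle$. The pair $(x,y)$ solves (1.1). Testing its two inequalities at $y$ and $x$, respectively, gives $\|x-y\|^2\le\lambda e$ and $\|x-y\|^2\le-\mu e$. Thus $x=y$, and so $x\in\Phi$. $\square$
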